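\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\step}[2]{\par\smallskip\textbf{#1.} \emph{\underline{#2}}:}

\begin{document}
\title{Optimal Regret Rates for Online Mixed $\Ht/\Hi$ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear system whose controller must keep an $\Hi$ norm below a level $\gamma$ and minimize the Riccati upper bound on an $\Ht$ norm, while an adversary changes the weights that define both norms. Ramasubramanian, Xiao, Bushnell and Poovendran bounded the suboptimality of the controller at time $T$ by $O(\log T)$. We show that the optimal rate for this quantity is $\Theta(T^{-2})$. We then study the regret accumulated over all $T$ steps. For deterministic learners that use static gains it can be linear in $T$. With dynamic controllers, each of which meets the $\Hi$ constraint, the optimal rate is $\Theta(\log T)$. For a scalar disturbance and $m$ inputs, the minimax regret against all safe linear time-invariant controllers is $\Theta(\gamma^2m\log(T/m))$. The constants here are absolute: they do not depend on the plant, its dimension, the weights, or the safety margin. For vector disturbances a logarithmic bound free of the margin is impossible, but one does hold for the closely related entropy cost.
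\end{abstract}

\section{Introduction}

A controller that learns while it operates a physical plant has to be safe before it has finished learning. A standard safety requirement is a bound $\gamma$ on the $\Hi$ norm from the disturbance to the output, which limits the harm that an adversary of given energy can do. Mixed $\Ht/\Hi$ design selects, among the controllers that meet this bound, one that minimizes an upper bound $J$ on the squared $\Ht$ norm \cite{HBM,MB}.

The authors of \cite{RXBP} posed an online version of this problem, in which the weights on the state and input are announced only after the controller has been chosen. They averaged the weights seen so far and made one Riccati update per step. Their main theorem bounds by $O(\log T)$ the gap $R(T)$ between the last gain and the best gain for the averaged weights. It assumes that the iterates are bounded and attenuate the disturbance, and that one term of a recursive estimate can be dropped \cite[Assumption~2]{RXBP}.

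This leaves two questions. The gap $R(T)$ is a difference of two bounded costs, so one would like to know whether it tends to zero, and how fast. Also, $R(T)$ ignores the costs paid before time $T$, so one would like to bound the cumulative regret. The second question is the harder one. The cost $J$ is not linear in the weights, so their average does not summarize the past. Its gradient can also be unbounded near the boundary of the safe set, where the best controller in hindsight may lie.

\subsection{Contributions}

Let $n,m,p$ be the dimensions of the state, input and disturbance.
\begin{itemize}
\item We prove that $R(T)=O(T^{-2})$, with no hypothesis on the iterates (Theorem~\ref{ThmTerminal}).
\item We obtain $O(\log T)$ cumulative regret against all safe static gains, however close they are to violating the constraint. Every controller that we deploy is safe (Theorem~\ref{ThmStatic}).
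\item We compete with safe linear time-invariant (LTI) controllers of arbitrary order, with bounds that do not involve the plant matrices or $n$ (Theorem~\ref{ThmLTI}). For $p=1$ the bound is $\gamma^2m(24\log(T/m)+2)$.
\item We show that the first two rates are optimal in $T$, and that the bound for $p=1$ is optimal up to an absolute constant. We also show that a safety margin must enter the bound when $p=2$, and that every deterministic learner with static gains, including that of \cite{RXBP}, can be forced to linear cumulative regret or to an unsafe gain (Theorem~\ref{ThmLower}).
\end{itemize}

\subsection{Outline of Paper}

Section~\ref{Related} reviews earlier work, and Section~\ref{Prelim} defines the two notions of regret. Section~\ref{Solution} contains the algorithms and upper bounds. Section~\ref{Lower} gives the lower bounds, and Section~\ref{Concl} lists what remains open.

\section{Related Work}\label{Related}

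For fixed weights, the discrete-time mixed problem was solved in \cite{HBM}, and several upper bounds on the $\Ht$ cost were compared in \cite{MB}. One of them, the entropy, is also the cost of risk-sensitive control \cite{GD}. The authors of \cite{ZHB} showed that Riccati updates preserve the constraint and converge superlinearly near the optimum. Theorem~\ref{ThmTerminal} applies this local behavior to a moving optimum. Hidden convexity of the problem was studied in \cite{PWTZ}. None of these works has changing weights.

Online linear quadratic control with changing weights and no $\Hi$ constraint was studied in \cite{Cohen}, with $O(\sqrt T)$ regret. This was improved to $O(\log T)$ in \cite{AGL}, under a boundedness hypothesis. Both use the linearity of the cost in the weights. For the cost realized under adversarial disturbances, $\tilde O(\sqrt T)$ regret was shown in \cite{ABHKS}, and polylogarithmic regret in \cite{FS,Sim}. Recently, \cite{Xu} obtained $O(mn\log T)$ regret for Lipschitz, strongly convex costs by averaging trajectories over a cover of the gains. Our first algorithm also averages over a cover, but our cost is not Lipschitz. These works impose no $\Hi$ constraint, and their bounds concern a different cost from ours. We know of no earlier bound on the cumulative regret for the mixed cost.

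We borrow several tools from online learning. Mixability and the aggregating algorithm are due to Vovk \cite{Vovk}. The comparison with a shrunken copy of the prior comes from \cite{BK,HAK}. Projecting exponential weights onto the distributions with a feasible mean appears in \cite{HEK}; see also \cite{ZZS}. What we add is Lemmas~\ref{LemTangent} and~\ref{LemShrink}, and the use of a separate distribution at each frequency, with causality imposed only on the mean.

\section{Preliminaries and Problem Formulation}\label{Prelim}

Inequalities between Hermitian matrices are in the semidefinite order. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The variable $\zeta$ is the unit delay, $\Ht$ and $\Hi$ are the Hardy spaces of the unit disc, and $\int$ is the average over the unit circle. Statements on the circle hold almost everywhere. The system is
\[
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad z_t=W^{1/2}\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad W=\diag(Q,R).
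\]
The norms and costs below depend on $D$ only through $DD^\top$, so we take $D$ to have full column rank $p$.

A \emph{response} is a function $\Phi=[X;U]\in\Hi$ with real Taylor coefficients and $X=D+\zeta(AX+BU)$. The stable closed-loop maps from $w$ to $(x,u)$ that LTI state feedback can produce are the maps $\zeta\Phi$ \cite{SLS}. A stabilizing gain $u=-Kx$ has the response $\Phi_K=[I;-K](I-\zeta(A-BK))^{-1}D$, with which we identify it. A response is \emph{valid} for $W$ if $\|W^{1/2}\Phi\|_\infty<\gamma$. Let $\cK(W)$ be the set of stabilizing gains that are valid for $W$.

\begin{assumption}\label{Asm}
The learner knows $A,B,D,\gamma$ and the following.
\begin{enumerate}
\item A compact convex set $\cW$ that contains all weights $W_t$, with $0<\mu I\le W\le\sigma I$ for $W\in\cW$.
\item A gain $K_0\in\cK:=\bigcap_{W\in\cW}\cK(W)$.
\end{enumerate}
\end{assumption}

The assumption is in force throughout. Without its second part, no first gain could be guaranteed to be valid. We call a response \emph{safe} if it is valid for every $W\in\cW$. Put $\Phi_0=\Phi_{K_0}$, and define the \emph{slack}
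\[
S_W(\varphi)=I-\gamma^{-2}\varphi^*W\varphi ,
\]
which is concave in $\varphi$. By compactness there is a \emph{margin} $\delta\in(0,1)$ with $S_W(\Phi_0)\ge\delta I$ for all $W\in\cW$. Any smaller $\delta>0$ may also be used. The responses are exactly the functions
\begin{equation}\label{Youla}
\Phi=\Phi_0+\Gamma M,\qquad \Gamma=[I;-K_0](I-\zeta(A-BK_0))^{-1}\zeta B+[0;I],
\end{equation}
where $M=[K_0\;\;I]\Phi=\sum_kM_k\zeta^k\in\Hi$ has real coefficients. The controller $u_t=-K_0x_t+\sum_kM_kw_{t-1-k}$ realizes $\Phi$, and it can recover past disturbances from the states.

The cost of a gain is defined through the Riccati equation
\begin{equation}\label{Ric}
P=Q+K^\top RK+(A-BK)^\top\tilde P(A-BK),\qquad \tilde P=P+PD(\gamma^2I-D^\top PD)^{-1}D^\top P .
\end{equation}
A solution is \emph{stabilizing} if $\gamma^2I-D^\top PD>0$ and $A_c=A-BK+DL$ is stable, where $L=(\gamma^2I-D^\top PD)^{-1}D^\top P(A-BK)$. We use the following known results.

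\begin{lemma}\label{LemKnown}
\begin{enumerate}
\item \cite{HBM,BB,ZHB} Let $W>0$. For $K\in\cK(W)$, Equation~\eqref{Ric} has a unique stabilizing solution $P(K,W)\ge0$. If $\cK(W)\ne\emptyset$, the equation obtained by substituting
\begin{equation}\label{Update}
K=(R+B^\top\tilde PB)^{-1}B^\top\tilde PA
\end{equation}
in \eqref{Ric} has a unique stabilizing solution $P^\star(W)$. Its gain $K^\star(W)$ is in $\cK(W)$, and $P^\star(W)\le P(K,W)$ for all $K\in\cK(W)$.
\item \cite{WM} A measurable matrix function on the circle with $cI\le S\le I$, $c>0$, factors as $S=F^*F$ with $F,F^{-1}\in\Hi$.
\item \cite{Csiszar} Let $\cC$ be a convex set of probability measures that is closed in total variation. If $\KL(\cdot\|\tilde\pi)$ is finite somewhere on $\cC$, it has a minimizer $\pi\in\cC$, called the projection of $\tilde\pi$. For all $\rho\in\cC$, $\KL(\rho\|\tilde\pi)\ge\KL(\rho\|\pi)+\KL(\pi\|\tilde\pi)$.
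\end{enumerate}
\end{lemma}

The cost used in \cite{RXBP} is $J(K;W)=\Tr(P(K,W)DD^\top)$. We need it for all responses. For a $p\times p$ function $0\le S\le I$ on the circle, define a Hermitian matrix $G(S)$ and its trace by
\begin{equation}\label{Szego}
v^*G(S)v=\inf_{f\in\Ht,\ f(0)=v}\int f^*Sf,\qquad
g(S)=\Tr G(S)=\inf_{Y\in\Ht,\ Y(0)=I}\int\Tr Y^*SY .
\end{equation}
The map $G$ is monotone, concave and positively homogeneous, and $G(I)=I$. Set
\[
J(\Phi;W)=\gamma^2\big(p-g(S_W(\Phi))\big)\in[0,p\gamma^2],\qquad J^{\rm e}(\Phi;W)=-\gamma^2\int\log\det S_W(\Phi).
\]
The second quantity is the entropy. The first is convex in $\Phi$, and taking $Y=I$ shows that $J\ge\int\Tr\Phi^*W\Phi$. To see that it extends the cost of \cite{RXBP}, take a valid gain, $x_0=0$ and $w_0=v$. Completing squares with \eqref{Ric} gives
\[
\sum_{k\ge0}\big(\gamma^2\|w_k\|^2-\|z_k\|^2\big)=v^*Hv+\sum_{k\ge1}(w_k-Lx_k)^*H(w_k-Lx_k),\qquad H=\gamma^2I-D^\top PD .
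\]
The choice $w_k=Lx_k$ is square summable, so $\gamma^2G=H$ and the two definitions agree.

\begin{problem}[Terminal regret \cite{RXBP}]\label{P1}
Let $\bar W_t=\frac1t\sum_{s\le t}W_s$. Choose each gain $K_t$ before $W_t$ is revealed, so that $K_t\in\cK(\bar W_t)$, and minimize
\[
R(T)=J(K_T;\bar W_T)-\min_{K\in\cK(\bar W_T)}J(K;\bar W_T).
\]
\end{problem}

\begin{problem}[Cumulative regret]\label{P2}
Given $T$ and a class $\Pi$ of responses, choose each safe response $\Phi_t$ before $W_t$ is revealed, and minimize
\[
\Reg_T(\Pi)=\sum_{t=1}^TJ(\Phi_t;W_t)-\inf_{\Phi\in\Pi}\sum_{t=1}^TJ(\Phi;W_t).
\]
\end{problem}

As in \cite{RXBP}, the constraint and the cost at time $t$ refer to the time-invariant loop formed by the controller chosen at time $t$. Besides $\Pi=\cK$, we consider the convex classes of responses
\[
\cL=\{\Phi: S_W(\Phi)\ge0\ \ \forall W\in\cW\},\qquad \cL_\delta=\{\Phi\in\cL: G(S_W(\Phi))\ge\delta I\ \ \forall W\in\cW\}.
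\]
Both contain $\Phi_0$, and $\cL$ contains every safe LTI controller. For a gain, the extra condition in $\cL_\delta$ reads $D^\top PD\le(1-\delta)\gamma^2I$. It plays the role of the hypothesis $P\le\nu I$ in \cite{RXBP}, and it allows the $\Hi$ norm to reach $\gamma$.

Replacing $D$ by $D/\gamma$ leaves $P$ unchanged and divides all costs by $\gamma^2$. We therefore take $\gamma=1$ in all lemmas, algorithms and proofs below.

\section{Solution Method}\label{Solution}

We first settle Problem~\ref{P1} by a tracking argument. For Problem~\ref{P2}, we bound a difference of two costs by the average over frequencies of a logarithm. This bound contains an error term that grows with the energy of the worst-case disturbance. We cancel that term by moving the controller slightly toward $\Phi_0$. The two steps together give multiplicative updates whose total weight never increases, and the regret bounds follow from this.

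\subsection{Riccati Updates Track the Optimal Gain}

Let $N(K,W)$ be the right side of \eqref{Update} at $P=P(K,W)$. This is the update of \cite{RXBP}. We start it only when the averaged weights have begun to move slowly.

\begin{theorem}\label{ThmTerminal}
There are $t_0$ and $C$, depending only on $A,B,D,\gamma,\cW$, with the following property. Let $K_t=K_0$ for $t\le t_0$, $K_{t_0+1}=K^\star(\bar W_{t_0})$, and $K_{t+1}=N(K_t,\bar W_t)$ for $t>t_0$. Then $K_t\in\cK(\bar W_t)$ for all $t$, and $R(T)\le C/T^2$ for all $T$.
\end{theorem}

\begin{proof}
The valid pairs $(K,W)$ form an open set. At a stabilizing solution, either Riccati equation of Lemma~\ref{LemKnown} has the invertible derivative $Y\mapsto Y-A_c^\top YA_c$ with respect to $P$. By the implicit function theorem and uniqueness, $P$, $N$, $P^\star$ and $K^\star$ are smooth. Since $P(K,W)\ge P^\star(W)$, the derivative of $P$ in $K$ vanishes at $K^\star(W)$, and so does that of $N$.

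The graph of $K^\star$ over $\cW$ is compact. Hence there are $a,c>0$ such that, if $W\in\cW$ and $d=\|K-K^\star(W)\|\le a$, then
\begin{equation}\label{Local}
K\in\cK(W),\qquad \|N(K,W)-K^\star(W)\|\le cd^2,\qquad J(K;W)-J(K^\star(W);W)\le cd^2 .
\end{equation}
Also, $K^\star$ is Lipschitz on $\cW$ and $\|\bar W_t-\bar W_{t-1}\|\le\sigma/t$. Thus $\|K^\star(\bar W_t)-K^\star(\bar W_{t-1})\|\le b/t$ for some $b>0$.

Take $t_0\ge\max\{2b/a,8bc\}$ and put $d_t=\|K_t-K^\star(\bar W_t)\|$. The inequality $d_t\le2b/t$ holds at $t=t_0+1$. If it holds at $t$, then \eqref{Local} applies and
\[
d_{t+1}\le \frac{4cb^2}{t^2}+\frac{b}{t+1}\le\frac{2b}{t+1}.
\]
So \eqref{Local} gives validity and $R(t)\le4cb^2/t^2$ for all $t>t_0$. For $t\le t_0$, the gain $K_0$ is valid and $R(t)\le p\le pt_0^2/t^2$.
\end{proof}

\subsection{A Logarithmic Bound on Cost Differences}

Let $cI\le S\le I$ with $c>0$, factor $S=F^*F$ as in Lemma~\ref{LemKnown}, and put $V=F^{-1}F(0)$. Since $\int\|FY\|_F^2\ge\|F(0)Y(0)\|_F^2$, with equality only if $FY$ is constant, $V$ is the unique minimizer in \eqref{Szego}. Its columns are the worst-case disturbances. We have
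\begin{equation}\label{Vfacts}
V(0)=I,\qquad V^*S=F(0)^*F,\qquad V^*V\ge V^*SV=G(S).
\end{equation}

\begin{lemma}\label{LemTangent}
Let $S,V$ be as above, $0\le S'\le I$, and $0<\eta\le1/(3p)$. Let $\omega>0$ be a function on the circle, bounded away from zero, with $\int\omega=1$. Define
\begin{equation}\label{rdef}
r=\Tr V^*(S'-S)V+3\eta\,\frac{|\Tr V^*(S'-S)|^2}{\omega}.
\end{equation}
Then $1+\eta r\ge2/3$, and
\[
\eta\big(g(S')-g(S)\big)\le\int\log(1+\eta r).
\]
\end{lemma}

\begin{proof}
Write $g=g(S)$, $g'=g(S')$ and $y=g'-g$. By \eqref{Vfacts}, $r\ge-g\ge-p$, which is the first claim. Let $Z=\exp\int\log(1+\eta r)$. Since $r$ is bounded, there is a scalar outer function $h\in\Hi$ with $|h|^2=Z/(1+\eta r)$ and $h(0)=1$. Put $Y=hV$ and $\langle Y_1,Y_2\rangle=\int\Tr Y_1^*S'Y_2$, and define
\[
\Delta=\langle Y,Y\rangle-g'\ge0,\qquad \beta=\int|h-1|^2=\int|h|^2-1,\qquad \psi=\int\Tr Y^*(S'-S).
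\]

\step{A}{Lower Bound on $Z$}
By Cauchy--Schwarz, $|\psi|^2\le\int|h|^2|\Tr V^*(S'-S)|^2/\omega$. Integrating $Z=|h|^2(1+\eta r)$ and using $\Tr V^*SV=g$ gives
\begin{equation}\label{Zlow}
Z\ge1+\eta y+\eta\Delta+(1-\eta g)\beta+3\eta^2|\psi|^2 .
\end{equation}

\step{B}{Upper Bound on $|y|$}
For real $\tau$, the function $(1-\tau)Y+\tau I$ is admissible in \eqref{Szego}. Hence
\[
(1-\tau)^2\Delta+2\tau(1-\tau)\big(\mathrm{Re}\langle Y,I\rangle-g'\big)+\tau^2\big(\langle I,I\rangle-g'\big)\ge0\quad\text{for all }\tau .
\]
This quadratic form in $(1-\tau,\tau)$ is therefore semidefinite. Since $\langle I,I\rangle\le p$, we get $|\mathrm{Re}\langle Y,I\rangle-g'|\le\sqrt{p\Delta}$. On the other hand, \eqref{Vfacts} gives
\[
\langle Y,I\rangle=\psi+g+\int(\bar h-1)\Tr F(0)^*F .
\]
The last term has modulus at most $p\sqrt\beta$, because $\|F\|_\infty\le1$. Thus $|y|\le\sqrt{p\Delta}+p\sqrt\beta+|\psi|$.

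\step{C}{Conclusion}
Squaring and using $3\eta p\le1$ gives $\eta^2y^2\le\eta\Delta+\beta/3+3\eta^2|\psi|^2$. By \eqref{Zlow}, $Z\ge1+\eta y+\eta^2y^2$. This is at least $e^{\eta y}$, since $|\eta y|\le1$.
\end{proof}

\subsection{Moving Toward the Safe Gain}

Let $\varphi$ be a jointly measurable random function on the circle such that $S_W(\varphi)\ge cI$ for some constant $c>0$ and all $W\in\cW$. Suppose that its mean $\bar\Phi=\E\varphi$ is a response. The samples themselves need not be causal. Given $\chi\in(0,1]$, define
\begin{equation}\label{Shrink}
\begin{gathered}
\Sigma_W=\E(\varphi-\bar\Phi)^*W(\varphi-\bar\Phi),\qquad v=\max_{W\in\cW}\int\Tr\Sigma_W\le p,\\
\lambda=\frac{\chi v}{p},\qquad \Phi=\frac{\bar\Phi+\lambda\Phi_0}{1+\lambda},\qquad \eta=\frac{\chi\delta}{60p}.
\end{gathered}
\end{equation}
Both $\bar\Phi$ and $\Phi$ are safe, by concavity of the slack.

\begin{lemma}\label{LemShrink}
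Fix $W\in\cW$. Define $r$ by \eqref{rdef} with $S=S_W(\Phi)$, $S'=S_W(\varphi)$ and $\omega=\|V\|_F^2/e_V$, where $e_V=\int\|V\|_F^2$. If
\begin{equation}\label{Curv}
\int\Tr V^*\Sigma_WV\ge\chi v,
\end{equation}
then $\E\int r\le0$.
\end{lemma}

\begin{proof}
By concavity, $(1+\lambda)S\ge S_W(\bar\Phi)+\lambda\delta I=\E S'+\Sigma_W+\lambda\delta I$. With \eqref{Vfacts} and \eqref{Curv}, this gives
\[
\E\int\Tr V^*(S'-S)V\le\lambda p-\chi v-\lambda\delta e_V=-\lambda\delta e_V .
\]
Each of $\varphi,\Phi,\bar\Phi,\Phi_0$ is a contraction after multiplication by $W^{1/2}$. Hence $\|S'-S\|_F\le2\|W^{1/2}(\varphi-\Phi)\|_F$, and
\[
\E\int\|W^{1/2}(\varphi-\Phi)\|_F^2=\int\Tr\Sigma_W+\int\|W^{1/2}(\bar\Phi-\Phi)\|_F^2\le v+4p\lambda^2\le5v .
\]
Since $|\Tr V^*(S'-S)|^2/\omega\le e_V\|S'-S\|_F^2$, the second term of \eqref{rdef} contributes at most $60\eta ve_V=\lambda\delta e_V$.
\end{proof}

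\subsection{Online Algorithms}

Algorithm~\ref{Alg1} competes with static gains. Like the main theorem of \cite{RXBP}, it requires $DD^\top>0$, so that $p=n$. Put
\[
\kappa=\gamma\|D^{-1}\|\big(\gamma\|D^{-1}B\|+\sqrt\sigma\big)/\mu .
\]

\begin{algorithm}[h]
\caption{Aggregation of Safe Gains}\label{Alg1}
\begin{algorithmic}[1]
\State set $\epsilon=1/T$, $\chi=\kappa^{-2}$, and $\eta$ as in \eqref{Shrink}
\State take a maximal set $\mathcal N\subset\cK$ with $\sqrt\mu\|(K-K')D\|>\epsilon\delta/(2\kappa)$ for distinct $K,K'\in\mathcal N$
\State set $\Psi_K=(1-\epsilon)\Phi_K+\epsilon\Phi_0$, and let $\pi_1$ be uniform on $\mathcal N$
\For{$t=1,\dots,T$}
\State deploy the response $\Phi_t$ given by \eqref{Shrink} for $\varphi=\Psi_K$, $K\sim\pi_t$
\State observe $W_t$ and set $\pi_{t+1}(K)\propto\pi_t(K)\exp(-\eta J(\Psi_K;W_t))$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{Alg2} competes with a class $\Pi\in\{\cL,\cL_\delta\}$. These classes are infinite-dimensional, so we put weights on the value of $M$ at a single frequency. Let $\epsilon=m/T\le1/2$, let $\mathbb T_+$ be the closed upper half of the circle, and define
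\[
\varphi(\zeta,M)=\Phi_0(\zeta)+\Gamma(\zeta)M,\qquad
\Omega=\{(\zeta,M)\in\mathbb T_+\times\mathbb C^{m\times p}: S_W(\varphi(\zeta,M))\ge\epsilon\delta I\ \ \forall W\in\cW\}.
\]
The set $\Omega$ is compact, since $M=[K_0\;\;I]\varphi$ and $\|\varphi\|\le\mu^{-1/2}$.

Consider a probability measure on $\Omega$ under which $\zeta$ is uniform. Its conditional laws given $\zeta$ can be realized by one jointly measurable random function $\varphi$ on $\mathbb T_+$ \cite[Lemma~3.22]{Kal}. We extend this function to the circle by $\varphi(\bar\zeta)=\overline{\varphi(\zeta)}$. Let $\cC$ be the set of such measures for which $\E\varphi\in\Pi$.

The set $\cC$ is convex. It is also closed in total variation. Indeed, along a convergent sequence the means are uniformly bounded and converge in $L^1$, hence almost everywhere along a subsequence. Their limit is a response, and the condition $G\ge\delta I$ passes to the limit by \eqref{Szego} and dominated convergence. Finally, $\cC$ contains a measure with a bounded density, namely the one with $M$ uniform on a small ball about $0$.

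The algorithm has three variants. In each, $S=S_{W_t}(\Phi_t(\zeta))$ and $S'=S_{W_t}(\varphi(\zeta,M))$, and $r$ is given by \eqref{rdef}.
\begin{enumerate}
\item[(a)] For $p=1$ and $\Pi=\cL$, take $\Phi_t=\bar\Phi$ and $\ell_t=1+\eta r$, with $\eta=1/12$ and $\omega=1$.
\item[(b)] For any $p$ and $\Pi=\cL_\delta$, take $\Phi_t$, $\eta$, $\omega$ from \eqref{Shrink} and Lemma~\ref{LemShrink} with $\chi=\delta\mu/\sigma$, and $\ell_t=1+\eta r$.
\item[(c)] For the entropy, any $p$ and $\Pi=\cL$, take $\Phi_t=\bar\Phi$ and $\ell_t=(\det S'/\det S)^{1/p}$.
\end{enumerate}
Each $\ell_t$ is bounded above and away from zero, so all the projections exist by Lemma~\ref{LemKnown}.

\begin{algorithm}[h]
\caption{Aggregation at Each Frequency}\label{Alg2}
\begin{algorithmic}[1]
\State let $\pi_1$ be the projection onto $\cC$ of the uniform distribution on $\Omega$
\For{$t=1,\dots,T$}
\State form $\varphi$ and $\bar\Phi=\E\varphi$ from $\pi_t$, and deploy $\Phi_t$
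\State observe $W_t$, and let $\pi_{t+1}$ be the projection onto $\cC$ of $\ell_t\pi_t/\E_{\pi_t}\ell_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bounds}

Both algorithms are deterministic, and the following bounds hold for every sequence of weights in $\cW$.

\begin{theorem}\label{ThmStatic}
Let $DD^\top>0$ and $T\ge2$. Every response deployed by Algorithm~\ref{Alg1} is safe, and
\[
\Reg_T(\cK)\le\gamma^2\Big(\frac{60\,mn^2\kappa^2}{\delta}\log\frac{5\kappa T}{\delta}+n\Big).
\]
\end{theorem}

\begin{proof}
Safety holds because $S_W(\Psi_K)\ge\epsilon\delta I$. We compare the responses of two gains, use the comparison to verify \eqref{Curv}, and then account for the cover.

\step{A}{Comparison of Two Gains}
For $K\in\cK$ we have $\|\Phi_K\|_\infty\le\mu^{-1/2}$. Evaluating at $\zeta=0$ gives $\|D\|,\|KD\|\le\mu^{-1/2}$, and in particular $\kappa\ge1$. With $X_{K'}$ the state block of $\Phi_{K'}$, the resolvent identity gives
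\[
\Phi_K-\Phi_{K'}=\big(\zeta\Phi_KD^{-1}B+[0;I]\big)\,(K'-K)D\,D^{-1}X_{K'} .
\]
Thus, for $K,K'\in\cK$ and $W\in\cW$, on the circle,
\begin{equation}\label{Lip}
\|W^{1/2}(\Phi_K-\Phi_{K'})\|\le\kappa\sqrt\mu\,\|(K-K')D\| ,
\end{equation}
and the same holds with Frobenius norms on both sides.

\step{B}{One Step}
The function $(\Phi_K-\Phi_{K'})V$ is analytic and equals $[0;(K'-K)D]$ at the origin. For all $W,W'\in\cW$, \eqref{Lip} therefore gives
\[
\int\|W^{1/2}(\Phi_K-\Phi_{K'})V\|_F^2\ge\mu\|(K-K')D\|_F^2\ge\kappa^{-2}\int\|W'^{1/2}(\Phi_K-\Phi_{K'})\|_F^2 .
\]
For independent $K,K'\sim\pi_t$, we have $\Sigma_W=\frac12(1-\epsilon)^2\E(\Phi_K-\Phi_{K'})^*W(\Phi_K-\Phi_{K'})$. So \eqref{Curv} holds with $\chi=\kappa^{-2}$. Lemma~\ref{LemTangent}, Jensen's inequality and Lemma~\ref{LemShrink} now give
\[
\E_{K\sim\pi_t}\exp\big(\eta J(\Phi_t;W_t)-\eta J(\Psi_K;W_t)\big)\le1+\eta\,\E\int r\le1 .
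\]
Hence $\log\pi_{t+1}(K)-\log\pi_t(K)\ge\eta\big(J(\Phi_t;W_t)-J(\Psi_K;W_t)\big)$. Summing over $t$, the regret against each $\Psi_K$ with $K\in\mathcal N$ is at most $\eta^{-1}\log|\mathcal N|$.

\step{C}{The Cover}
The matrices $\sqrt\mu KD$ lie in the unit ball of an $mn$-dimensional normed space. Comparing volumes gives $|\mathcal N|\le(1+4\kappa T/\delta)^{mn}\le(5\kappa T/\delta)^{mn}$. Let $K\in\cK$. By maximality and \eqref{Lip}, some $K'\in\mathcal N$ has $\|S_W(\Phi_{K'})-S_W(\Phi_K)\|\le\epsilon\delta$ for all $W$. Then
\[
S_W(\Psi_{K'})\ge(1-\epsilon)S_W(\Phi_{K'})+\epsilon\delta I\ge(1-\epsilon)S_W(\Phi_K),
\]
so $J(\Psi_{K'};W)\le J(K;W)+\epsilon n$. This adds at most $n$ to the regret.
\end{proof}

\begin{theorem}\label{ThmLTI}
Let $T\ge2m$. Every response deployed by Algorithm~\ref{Alg2} is safe, and its three variants satisfy the following bounds.
\begin{enumerate}
\item[(a)] If $p=1$, then $\Reg_T(\cL)\le\gamma^2m\big(24\log(T/m)+2\big)$.
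\item[(b)] For any $p$, $\Reg_T(\cL_\delta)\le\gamma^2mp\Big(\dfrac{120\,p\sigma}{\mu\delta^2}\log(T/m)+2\Big)$.
\item[(c)] For any $p$, with $J^{\rm e}$ in place of $J$, $\Reg_T(\cL)\le\gamma^2mp\big(2p\log(T/m)+3\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By concavity $S_W(\Phi_t)\ge\epsilon\delta I$, so $\Phi_t$ is safe. Responses have real coefficients, so uniqueness of the minimizer $V$ gives $V(\bar\zeta)=\overline{V(\zeta)}$. Averages of $\ell_t$ and $\log\ell_t$ over $\mathbb T_+$ therefore equal their averages over the circle.

\step{A}{The Total Weight Does Not Increase}
We show that $\E_{\pi_t}\ell_t\le1$. Write $W=W_t$.

In (a), at each frequency, $\E(S'-S)=-\Sigma_W$ and $\E(S'-S)^2\le4\Sigma_W$. Hence $\E r\le|V|^2(-1+12\eta)\Sigma_W=0$.

In (b), $\Phi_t\in\cL_\delta$ by convexity. By \eqref{Vfacts}, $V^*V\ge\delta I$, and so $VV^*\ge\delta I$. Also $\Sigma_W\ge(\mu/\sigma)\Sigma_{W'}$ for all $W'\in\cW$. Thus \eqref{Curv} holds with $\chi=\delta\mu/\sigma$, and Lemma~\ref{LemShrink} applies.

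In (c), $\E S'\le S$, and $\det^{1/p}$ is concave and monotone on positive semidefinite matrices.

In all three cases, Lemma~\ref{LemKnown} gives $\KL(\rho\|\pi_{t+1})\le\KL(\rho\|\pi_t)-\E_\rho\log\ell_t$ for $\rho\in\cC$. Therefore
\begin{equation}\label{Tele}
\sum_{t=1}^T\E_\rho\log\ell_t\le\KL(\rho\|\pi_1).
\end{equation}

\step{B}{A Measure Near the Comparator}
Fix $\Phi^\circ=\Phi_0+\Gamma M^\circ\in\Pi$. Let $\rho$ be the image of $\pi_1$ under the map
\[
(\zeta,M)\mapsto\big(\zeta,\ (1-\epsilon)^2M^\circ(\zeta)+\epsilon M\big).
\]
This map replaces $\varphi$ by the convex combination $(1-\epsilon)^2\Phi^\circ+\epsilon(1-\epsilon)\Phi_0+\epsilon\varphi$. So under $\rho$ the mean lies in $\Pi$, and
\begin{equation}\label{Dom}
S_W(\varphi)\ge(1-\epsilon)^2S_W(\Phi^\circ)+\epsilon\delta I\qquad\text{for all }W\in\cW .
\end{equation}
Thus $\rho\in\cC$.

Let $\mathsf h$ denote differential entropy, which is finite at $\pi_1$. The map translates the $2mp$ real coordinates of $M$ and scales them by $\epsilon$, so $\mathsf h(\rho)=\mathsf h(\pi_1)+2mp\log\epsilon$. Since $\pi_1$ is the projection of the uniform distribution, Lemma~\ref{LemKnown} gives
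\begin{equation}\label{Prior}
\KL(\rho\|\pi_1)\le\mathsf h(\pi_1)-\mathsf h(\rho)=2mp\log(T/m).
\end{equation}

\step{C}{From Weights to Costs}
In (a) and (b), apply Lemma~\ref{LemTangent} to each sample of the random function that realizes $\rho$. By \eqref{Dom},
\[
\E_\rho\log\ell_t\ge\eta\Big((1-\epsilon)^2g(S_{W_t}(\Phi^\circ))-g(S_{W_t}(\Phi_t))\Big)\ge\eta\big(J(\Phi_t;W_t)-J(\Phi^\circ;W_t)-2\epsilon p\big).
\]
By \eqref{Tele} and \eqref{Prior}, the regret is at most $2mp\,\eta^{-1}\log(T/m)+2mp$, which gives both bounds. In (c), \eqref{Dom} gives
\[
p\,\E_\rho\log\ell_t\ge J^{\rm e}(\Phi_t;W_t)-J^{\rm e}(\Phi^\circ;W_t)+2p\log(1-\epsilon).
\]
We sum over $t$ and use $-2\log(1-\epsilon)\le3\epsilon$ for $\epsilon\le1/2$.
\end{proof}

\section{Lower Bounds}\label{Lower}

We test the sharpness of these results on four explicit plants. Each satisfies Assumption~\ref{Asm} with $\gamma=1$, and other levels follow by scaling. Below, $c,C>0$ are absolute constants.

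\begin{theorem}\label{ThmLower}
In each part, for every learner and horizon, some sequence of weights yields the stated bound. Parts 1--3 also hold in expectation for randomized learners.
\begin{enumerate}
\item There is an instance with $D=I$ on which $R(T)\ge c/T^2$ in Problem~\ref{P1}, and $\Reg_T(\cK)\ge c\log T$ in Problem~\ref{P2}.
\item For all $m$ and $T\ge2m$, there is an instance with $p=1$ on which $\Reg_T(\cL)\ge\Reg_T(\cK)\ge\frac m{25}\log(T/m)$.
\item For all small $\delta$, there is an instance with $(n,m,p)=(4,1,2)$, margin $\delta$ and $\sigma/\mu\le C$, on which $\Reg_T(\cL_\delta)\ge c\sqrt T-C\delta T$.
\item There is an instance with $DD^\top>0$ on which $\Reg_T(\cK)\ge T/100$ for deterministic learners that deploy gains from $\cK$.
\end{enumerate}
\end{theorem}

Part 2 matches Theorem~\ref{ThmLTI}(a). In part 3, taking $\delta$ to be a small multiple of $T^{-1/2}$ gives regret of order $\sqrt T$, which is also of order $1/\delta$. So Theorem~\ref{ThmLTI}(a) does not extend to $p=2$, and some power of $1/\delta$ is needed in Theorem~\ref{ThmLTI}(b).

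\begin{proof}
In this proof $x_i$ is a coordinate of the state and $x^+$ is the next state. In the first three parts, $\cW$ is the convex hull of the listed weights and $K_0=0$.

We use a standard fact about the square loss (see \cite{Vovk}). Draw $\alpha$ uniformly from $[-1,1]$, and then independent signs $\xi_t$ with mean $\alpha$. The expected posterior variance of $\alpha$ before step $t$ is $2/(3(t+1))$. Hence, over $N$ steps, the expected square loss of any predictor of the signs exceeds that of the constant $\alpha$ by at least
\begin{equation}\label{Sq}
\tfrac23\log(1+N/2).
\end{equation}

\step{A}{The Rates in $T$}
Let $x^+=(0,x_1,u)^\top+w$ and $\|z\|^2=\frac1{10}(\|x\|^2+u^2-\xi x_2x_3)$, with $\xi\in[-1,1]$. The gains $u=kx_1$ with $|k|\le1$ are safe, since $\|W_\xi\|\le0.15$ and $\|\Phi\|_F^2\le6$. Let $Q'$ be the block of $Q$ for $(x_2,x_3)$. Then
\[
Q'(I-Q')^{-1}=\begin{bmatrix}a&-b\\-b&a\end{bmatrix},\qquad b=\frac{\xi}{20\det(I-Q')},\qquad |b|<a<0.2,
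\]
where $a$ is even in $\xi$.

Take any response, and let $k$ be the first entry of $U(0)$. In \eqref{Szego}, use impulses for $v=e_2$ and $v=e_3$. For $v=e_1$, follow the impulse by the worst disturbance in coordinates $2,3$ at the next step. Dropping nonnegative output terms gives
\[
J(\Phi;W_\xi)\ge0.3+a+(a+0.1)k^2-2bk .
\]
For the gain $u=kx_1$ equality holds, since \eqref{Ric} has the stabilizing solution $\diag(0.1+a+(a+0.1)k^2-2bk,\ Q')$. Up to a term that does not depend on $k$, the right side is $(a+0.1)(k-k_\xi)^2$. Here $k_\xi=b/(a+0.1)$ is odd in $\xi$, and $|\xi|/6\le|k_\xi|<1$.

With $\xi_t=\pm1$, \eqref{Sq} gives the logarithmic bound. For $R(T)$, take $\xi_t=0$ for $t<T$ and let $\xi_T$ be a uniform sign. Then $\bar W_T=W_{\pm1/T}$, and $\E R(T)\ge0.1\,k_{1/T}^2\ge1/(360T^2)$.

\step{B}{The Factor $m$}
Let $x^+=(w,x_1,u^\top)^\top\in\mathbb R^{m+2}$ and
\[
\|z\|^2=\tfrac18(x_{2+i}-\xi x_2)^2+\mu(\|x\|^2+\|u\|^2),\qquad 1\le i\le m,\quad \xi=\pm1 .
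\]
Every response has $J\ge\int\Phi^*W\Phi\ge\frac18(U_i(0)-\xi)^2$. For $u=kx_1$ with $k\in[-1,1]^m$, the function $\Phi^*W\Phi$ is the constant $\frac18(k_i-\xi)^2+2\mu(1+\|k\|^2)$. For small $\mu$ this gain is safe, and $J$ equals that constant. Cycle through the indices $i$, with an independent $\alpha$ for each. By \eqref{Sq}, the expected regret is at least
\[
\tfrac m{12}\log\big(1+\lfloor T/m\rfloor/2\big)-2\mu(m+1)T\ge\tfrac m{24}\log(T/m)-2\mu(m+1)T .
\]
It remains to take $\mu$ small.

\step{C}{The Margin}
Let $x^+=(w_1,\ \sqrt\delta x_1+w_2,\ x_2,\ u)^\top$ and, for $\xi=\pm1$,
\[
\|z\|^2=\tfrac14x_1^2+\frac{\frac12x_2^2+\frac12x_3^2+2\xi x_3x_4+3x_4^2+u^2}{1+4\delta}.
\]
The eigenvalues of these weights lie between positive absolute constants. A response is determined by its input block $U$. With the row vector $y=(\sqrt\delta\zeta,1)$, its slack is
\[
S=\diag(\tfrac34,1)-\frac{(y+\xi U)^*(y+\xi U)+3U^*U}{1+4\delta}.
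\]
Consider $U_s=s(\sqrt\delta\zeta/2,-\delta)$ for $s\in\{0,\pm1\}$, and put $j=s\xi$. Then $S_{11}$, $S_{22}$ and $\zeta S_{12}$ are constants, with
\[
S_{11}=\tfrac34+O(\delta),\qquad S_{22}=(4+2j)\delta+O(\delta^2),\qquad |S_{12}|^2=(1+j/2)^2\delta+O(\delta^2).
\]
So $\det S\ge\frac54\delta-O(\delta^2)$. Since $S\le I$, it follows that $S\ge\delta I$ for small $\delta$. Hence $K_0$ has margin $\delta$, and $U_{\pm1}$ give responses in $\cL_\delta$.

In \eqref{Szego}, the $k$th coefficient of the first entry of $f$ is coupled only to the $(k+1)$th coefficient of the second entry. Therefore $g(S)=S_{11}-|S_{12}|^2/S_{22}+S_{22}$, and
\[
J(U_s;W_\xi)=\tfrac32+\tfrac18s\xi+O(\delta).
\]
For any safe $U$, symmetry and convexity give
\[
J(U;W_1)+J(U;W_{-1})=J(U;W_1)+J(-U;W_1)\ge2J(0;W_1)=3+O(\delta).
\]
With independent uniform signs, the expected regret against the better of $U_{\pm1}$ is at least $\frac18\E|\sum_t\xi_t|-O(\delta T)$. This proves part 3.

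\step{D}{Static Gains}
Let $x^+=(0,x_1,x_2,u)^\top+\diag(1,\mu,\mu,\mu)w$. Write $f=\sum_kf_k\zeta^k$ for the first entry of $U$. The first column of $X$ is $X^f=(1,\zeta,\zeta^2,\zeta f)^\top$. A static gain gives $f=(k_1+k_2\zeta+k_3\zeta^2)/(1-k_4\zeta)$, and hence
\begin{equation}\label{Hankel}
f_3^2=f_2f_4 .
\end{equation}
The gains $u=\pm(x_1+x_4/2)$ give $f^\pm=\pm1/(1\mp\zeta/2)$. Let $\mathcal Q$ be the set of real $Q\ge0$ with $\|Q^{1/2}X^f\|_\infty\le1$ for both $f=f^\pm$. This set is convex and contains a positive multiple of $I$. It is compact because the entries of $X^{f^+}$ are linearly independent.

We claim that if $f\in\Hi$ satisfies \eqref{Hankel} and $\|Q^{1/2}X^f\|_\infty\le1$ for all $Q\in\mathcal Q$, then $f_0=\pm1$. Let $\zeta_0\ne\pm1$ be a Lebesgue point of $f$ on the circle. Take any open disc that contains both $f^\pm(\zeta_0)$. Let $\varrho$ be its radius, and write its center as $\beta_0+\beta_1\zeta_0$ with $\beta_0,\beta_1$ real. For large $\Lambda$, both $f^\pm$ satisfy
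\begin{equation}\label{Disc}
|f-\beta_0-\beta_1\zeta|^2\le\varrho^2+\Lambda(\mathrm{Re}\,\zeta-\mathrm{Re}\,\zeta_0)^2
\end{equation}
on the whole circle. Near $\zeta_0$ and $\bar\zeta_0$ this holds by continuity, and elsewhere because $\Lambda$ is large. By the Fej\'er--Riesz theorem, $4-(\mathrm{Re}\,\zeta-\mathrm{Re}\,\zeta_0)^2=|q(\zeta)|^2$ for a real polynomial $q$ of degree two. So \eqref{Disc} reads
\[
|\zeta f-\beta_0\zeta-\beta_1\zeta^2|^2+\Lambda|q|^2\le\varrho^2+4\Lambda ,
\]
which is the constraint given by a member of $\mathcal Q$. Thus $f$ satisfies \eqref{Disc}, and $f(\zeta_0)$ lies in the closed disc.

Intersecting over all such discs, $f(\zeta_0)$ lies on the segment between $f^-(\zeta_0)$ and $f^+(\zeta_0)$. The function $(f-f^-)/(f^+-f^-)=(f-f^-)(1-\zeta^2/4)/2$ is then in $\Hi$ and real on the circle, so it is constant. This gives $f_2=f_0/4$, $f_3=1/8$ and $f_4=f_0/16$. Now \eqref{Hankel} proves the claim.

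It follows that, for some $\epsilon\in(0,\frac12)$, every stabilizing gain with $(1-\epsilon)\|Q^{1/2}X^f\|_\infty^2\le1$ for all $Q\in\mathcal Q$ has $|f_0|\ge0.9$. Otherwise, as $\epsilon\to0$, Montel's theorem would give a limit function that contradicts the claim. Define
\[
\cW=\{\diag((1-\epsilon)Q,0)+\mu I: Q\in\mathcal Q\}.
\]
For small $\mu$, the two gains above lie in $\cK$, and every gain in $\cK$ has $|f_0|\ge0.9$.

Let $\tau=1/100$. Since $|f^\pm|\le2$, the set $\cW$ contains the weights with $\|z\|^2=\tau(x_4+\xi x_2)^2+\mu(\|x\|^2+u^2)$, $\xi=\pm1$. Against a deterministic learner, choose $\xi_t$ to be the sign of its $f_0$ at time $t$. The learner pays at least $\tau(f_0+\xi_t)^2\ge3.61\tau$ at each step.

For the comparators we use $\log\det G(S)=\int\log\det S$, which follows from the factorization in Lemma~\ref{LemKnown}. It gives
\[
J\le J^{\rm e}\le\frac{\int\Tr\Phi^*W\Phi}{1-\|W^{1/2}\Phi\|_\infty^2}.
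\]
For either sign, $\int|f^++\xi|^2+\int|f^-+\xi|^2=14/3$. As $\mu\to0$, the average cost of the two gains is therefore at most $7\tau/(3(1-9\tau))+o(1)$. This is below $2.6\tau$ for small $\mu$, so the regret is at least $\tau T$.
\end{proof}

\section{Conclusion}\label{Concl}

We determined the optimal dependence on the horizon for online mixed $\Ht/\Hi$ control. The terminal regret of \cite{RXBP} is $\Theta(T^{-2})$. The cumulative regret is $\Theta(\log T)$, and a deterministic learner needs dynamic controllers to attain it. For a scalar disturbance, the minimax regret against all safe LTI controllers is $\Theta(\gamma^2m\log(T/m))$.

Three questions remain. First, our algorithms for the cumulative regret are not efficient: one uses a cover of size exponential in $mn$, and the other uses infinite-dimensional projections. Second, for $p\ge2$ we have not found the sharp dependence on the dimensions and on $\delta$. Third, our safety guarantee, like that of \cite{RXBP}, applies to each deployed controller. We have not bounded by $\gamma$ the gain of the loop that switches among them.

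\end{document}
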